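\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\HK}{\mathrm{HK}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pl}{pl}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\err}{err}

\title{Beating $3/2$ for Metric TSP Deterministically in\\ Nearly Linear Work and Polylogarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic parallel algorithm that takes a connected undirected graph with $m$ positively weighted edges and finds a traveling salesman tour of cost at most $3/2-10^{-36}$ times the optimum. It uses $\tilde O(m)$ work and polylogarithmic depth. The same holds for the $s$--$t$ path version. The ratio comes from the analysis of the maximum entropy algorithm by Karlin, Klein and Oveis Gharan, which we use as a black box. Our guarantee is relative to the optimal tour, and the constant factors in the work and depth are very large.

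The proof has two parts. When all distances are bounded integers, we smooth the $1$-tree bound of Held and Karp. A constant number of gradient steps then gives a distribution that is almost as good as a maximum entropy distribution, and a local rule rounds it. We reduce general graphs to this case by showing that, at most scales, a graph consists mostly of narrow two-terminal pieces, each of which can be replaced by one edge with two costs.
\end{abstract}

\section{Introduction}

In Metric TSP we are given a connected undirected graph $G=(V,E)$ with $n$ vertices, $m$ edges and positive edge lengths. We seek a shortest \emph{tour}, that is, a closed walk through all vertices. In Path TSP the walk must instead lead from a given vertex $s$ to a given vertex $t$. Doubling a minimum spanning tree gives a $2$-approximation in nearly linear work and polylogarithmic depth. Christofides \cite{Chr76} and Serdyukov \cite{Ser78} obtained the ratio $3/2$ for tours. This stood until Karlin, Klein and Oveis Gharan \cite{KKO21,KKO22} showed that the maximum entropy algorithm has ratio at most a constant
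\[\alpha<3/2-10^{-36}.\]

\paragraph{Fast Algorithms.}
The maximum entropy algorithm starts from a solution of the subtour elimination LP. The value of this LP is the Held--Karp bound $\HK(G)$. Chekuri and Quanrud \cite{CQ17} approximated it within $1+\eps$ in randomized nearly linear time. Koh, Weinstein and Yingchareonthawornchai \cite{KWY24} did so in nearly linear work and polylogarithmic depth, and cited the role of the LP in \cite{KKO21} as a motivation. These algorithms produce fractional solutions. For tours, Chekuri and Quanrud \cite{CQ18} obtained the ratio $3/2+\eps$ in randomized time $\tilde O(m/\eps^2+n^{1.5}/\eps^3)$.

We show that a tour with ratio below $3/2$ can be found within the resources that \cite{KWY24} use for the lower bound, and without randomness.

\begin{theorem}[Main]\label{thm:main}
For every fixed $\eps>0$, Metric TSP and Path TSP have deterministic $(\alpha+\eps)$-approximation algorithms with $\tilde O(m)$ work and polylogarithmic depth. In particular, the ratio $3/2-10^{-36}$ is attained within these bounds.
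\end{theorem}

The exponents of the logarithms are absolute constants. The constant factors depend on $\eps$ through a tower of several exponentials, so the result is of theoretical interest only. We know of no published algorithm with ratio below $3/2$ that has either nearly linear running time, or polynomial work and polylogarithmic depth.

Call a graph \emph{$B$-bounded} if its lengths are positive integers and its diameter is at most $B$. Theorem~\ref{thm:main} is immediate from the next two theorems.

\begin{theorem}[Bounded graphs]\label{thm:bounded}
For fixed $B$ and $\eps>0$, a tour of cost at most $(\alpha+\eps)\HK(G)$ in a $B$-bounded graph $G$ can be found deterministically in $\tilde O(m)$ work and polylogarithmic depth.
\end{theorem}

\begin{theorem}[Reduction]\label{thm:reduction}
For every fixed $\eps>0$ there is a constant $B$ with the following property. From a graph $G$ and vertices $s,t$, possibly equal, one can build $B$-bounded graphs of total size $\tilde O(m)$. From $\alpha'$-approximate tours of these graphs, where $1\le\alpha'\le2$, one can build an $(\alpha'+\eps)$-approximate $s$--$t$ walk through all vertices of $G$. Both steps are deterministic and take $\tilde O(m)$ work and polylogarithmic depth.
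\end{theorem}

The reduction solves some small subproblems exactly and compares with the optimal walk. For this reason we do not claim that Theorem~\ref{thm:main} holds relative to $\HK(G)$.

\subsection{The Maximum Entropy Framework}

The maximum entropy algorithm \cite{AGM17,OSS11,KKO21} has four steps. It solves the subtour LP, computes the distribution on spanning trees of maximum entropy with the LP solution as its marginals, samples a tree, and adds a cheapest matching on the odd vertices.

A fast LP solver addresses only the first step. The second is a known bottleneck \cite{CQT21}. The analysis in \cite{KKO22} assumes that every vertex has expected degree $2$, and the algorithm there matches the marginals within $1\pm2^{-n}$. A few gradient steps give far less accuracy. The last step is a weighted perfect matching problem in a metric that we cannot afford to write down.

\subsection{Our Approach}

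\paragraph{Bounded Graphs.}
Here any defect at a vertex can be repaired at cost $O(B)$, so errors at a small fraction of the vertices are harmless. In particular, only cuts with a side of constant size matter. On these cuts the multiplicative weights method of \cite{KWY24} can be run deterministically, and we use it to make the degrees constant.

We then put a Gibbs distribution on $1$-trees, with one potential per vertex. At the optimal potentials all expected degrees are exactly $2$, so \cite{KKO22} applies. We never compute these potentials. It suffices to come within relative entropy $\delta n$ of their distribution, because the cost of the final tour is a Lipschitz function of the tree. The resulting distribution can be approximately sampled by a rule of constant radius, which is easy to derandomize.

\paragraph{General Graphs.}
We slice the graph by distance from $s$ at a scale $\ell$. For a suitable $\ell$, cheap identifications of vertices make every piece attach to the rest at one or two vertices. A tour crosses a two-terminal piece an even or an odd number of times, so the piece can be replaced by an edge with two costs, which we call a \emph{tube}. This separates the scales below $\ell$ from those above, and we recurse on both.

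There can be $\Theta(\log n)$ scales, and a long straight path is visible at all of them. Losing a constant fraction of the tour at each scale would be too much. We charge the loss to an \emph{excess} instead. It vanishes on a path of tubes, and the subproblems divide it among themselves.

\subsection{Related Work}

Gurvits, Klein and Leake \cite{GKL24} improved the constant $10^{-36}$ to $10^{-34}$. Our results hold for any $\alpha$ for which Theorem~\ref{thm:kko} below holds. A deterministic polynomial-time algorithm with ratio below $3/2$ was given in \cite{KKO23}. Traub, Vygen and Zenklusen \cite{TVZ22} reduced Path TSP to TSP in polynomial time with loss $\eps$. Recent work includes a semi-streaming use of the framework of \cite{KWY24} by Alipour \cite{Ali26}, and a massively parallel $(2+\eps)$-approximation by Oh and Shin \cite{OS26}.

Several of our ingredients are classical. Vertex potentials on $1$-trees are due to Held and Karp \cite{HK70}. Shifting and portals come from Baker \cite{Bak94} and Arora \cite{Aro98}. Bartal, Gottlieb and Krauthgamer \cite{BGK16} split off dense regions in doubling metrics. That a short curve is flat at most scales is the theme of Jones's traveling salesman theorem \cite{Jon90}. Our matching routine follows the local improvement method of Nguyen and Onak \cite{NO08}, and our last derandomization step resembles the folding of Raghavendra and Steurer \cite{RS09}.

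\subsection{Paper Organization}

Section~\ref{sec:prelim} contains definitions and the results we cite. Section~\ref{sec:bounded} proves Theorem~\ref{thm:bounded}. Section~\ref{sec:reduction} derives Theorem~\ref{thm:reduction} from a splitting lemma, which is proved in Section~\ref{sec:split}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Model of Computation.}
We count work and depth, with concurrent memory access and unit-cost arithmetic. A procedure is \emph{efficient} if it is deterministic and has nearly linear work and polylogarithmic depth. Sorting, prefix and subtree sums, connected components, minimum spanning forests and Euler tours can all be computed efficiently \cite{JaJ92}. So can a coloring of a graph of constant degree with constantly many colors \cite{GPS88}. We assume that $\eps$ is small and prove bounds with $O(\eps)$ in place of $\eps$. The constant in $O(\eps)$ is always absolute. We write $\log$ for $\log_2$.

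\begin{theorem}[{\cite[Theorem 1.2]{RHM23}}]\label{thm:sssp}
Given an undirected graph with polynomially bounded nonnegative integer lengths, a source and $\gamma\in(0,1]$, one can deterministically stretch each length by a factor in $[1,1+\gamma]$ and compute exact distances and a shortest path tree for the stretched lengths. The work is $m(\gamma^{-1}\log n)^{O(1)}$ and the depth is $(\gamma^{-1}\log n)^{O(1)}$.
\end{theorem}

By rounding, this extends to positive lengths with polynomially bounded ratio. An auxiliary source handles several sources, or several graphs, at once.

\paragraph{Instances with Tubes.}
The reduction works with the following generalization of our two problems.

\begin{definition}
An \emph{instance} is a connected multigraph, possibly with loops, with lengths $c>0$, terminals $s,t$ and a set $U$ of edges called \emph{tubes}. Each tube has an \emph{odd cost} $b_e\in[c_e,3c_e]$. The other edges are \emph{plain}.

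A \emph{solution of parity $p\in\{0,1\}$} is a vector $H\in\{0,1,2\}^E$ whose support contains $U$ and connects all vertices. Its set of odd vertices must be empty if $p=0$, and $\{s\}\triangle\{t\}$ if $p=1$. An edge costs $H_ec_e$, except that a tube with $H_e=1$ costs $b_e$.
\end{definition}

To \emph{add a walk} to $H$, we increase the multiplicities along the walk and then repeatedly subtract $2$ from entries above $2$. This keeps the old support, changes parities only at the ends of the walk, and raises the cost by at most the length of the walk.

\begin{lemma}[Lifting]\label{lem:lift}
Let $I'$ arise from an instance $I$ by deleting plain edges, adding plain edges, and gluing pairs of vertices. Suppose that each added edge is at least as long as a given walk in $I$ between its ends, and that each glued pair is joined by a given walk in $I$. Let the \emph{price} $\Pi$ be at least twice the total length of the gluing walks. Then a solution of $I'$ gives a solution of $I$ of the same parity that costs at most $\Pi$ more. Also, $\dist_I(s,t)\le\dist_{I'}(s,t)+\Pi/2$.
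\end{lemma}
\begin{proof}
Replace the added edges by their walks, and add every gluing walk once. This restores connectivity, and the same operation on a shortest path proves the last claim. Each set of glued vertices has an even number of members with the wrong parity. The glued pairs connect this set, so adding some of their walks a second time corrects all parities.
\end{proof}

In each application, every walk consists of $O(1)$ edges and $O(1)$ paths in a constant number of known forests. Lifting is therefore efficient, by subtree sums.

\paragraph{Linear Programs.}
We write $\delta(X)$ for the set of edges leaving $X$. Then $\HK(G)$ is the minimum cost of a vector $y\ge0$ with $y(\delta(X))\ge2$ for all $\emptyset\ne X\subsetneq V$. The \emph{subtour LP} has the same constraints on the metric completion, and also requires every degree to be $2$. It has the same value \cite{GB93}.

\begin{theorem}[{\cite[Algorithm 3, Theorems 3.3 and 3.7]{KWY24}}]\label{thm:mwu}
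Let $A\ge0$ have $m$ rows. The following deterministic scheme finds a $(1+O(\eps))$-approximate solution of $\min\{\mathbf 1^\top y:A^\top y\ge\mathbf 1,\ y\ge0\}$. It keeps weights $w$ and a number $\lambda\le\min_j(A^\top w)_j$, initially with equality. At the start of each of $O(\eps^{-2}\log m)$ epochs it asks for the list of columns $j$ with $(A^\top w)_j<(1+\eps)\lambda$. If all lists have size at most $N$, it runs for $(\eps^{-1}\log(mN))^{O(1)}$ iterations. An iteration consists of $O(1)$ vector operations and products with the listed submatrix or its transpose.
\end{theorem}

\paragraph{Random Spanning Trees.}
We use two results on random trees.

\begin{theorem}[{\cite[Theorem 1.1 and its proof]{KKO22}}]\label{thm:kko}
There is a constant $\alpha<3/2-10^{-36}$ with the following property. Let $x$ be feasible for the subtour LP of a metric $d$, and let $e_0$ be an edge with $x_{e_0}=1$ and $d(e_0)=0$. Draw $T$ from the maximum entropy distribution on spanning trees whose marginals are $x$ with $e_0$ removed. Then a cheapest perfect matching on the odd vertices of $T+e_0$ has expected cost at most $(\alpha-1)\sum_ed(e)x_e$.
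\end{theorem}

Optimality of $x$ is not needed. The proof constructs a fractional parity correction, independently of the costs, whose expectation on every edge $e\ne e_0$ is at most $(\alpha-1)x_e$.

\begin{theorem}[{\cite[Theorem 3.1 and Example 5.3]{PP14}}]\label{thm:pp}
Let $T$ be a random spanning tree with $N$ edges, whose probability is proportional to a product of edge weights. If $\phi$ is $1$-Lipschitz in Hamming distance, then $\Pr[|\phi(T)-\E\phi(T)|>z]\le2e^{-z^2/(8N)}$.
\end{theorem}

As usual, it follows that $\operatorname{Var}\phi=O(N)$ and that $\ln\E e^{\theta(\phi-\E\phi)}=O(\theta^2N)$ for all real $\theta$.

\section{Approximating TSP in Bounded Graphs}\label{sec:bounded}

In this section we prove Theorem~\ref{thm:bounded}. Constants may depend on $B$ and $\eps$. We may assume that $G$ is simple and has no edge longer than $B$. We may also assume that $n$ exceeds any given constant, since small graphs can be solved exactly and $\OPT\le\alpha\HK$ by Theorem~\ref{thm:kko}. Note that $n\le\HK(G)\le Bn$.

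\subsection{Reducing the Degrees}

\begin{lemma}\label{lem:degree}
One can efficiently compute a graph $G'$ on between $n/2$ and $n$ vertices, with positive integer lengths and a root $o$, such that:
\begin{enumerate}[label=(\alph*),nosep]
\item every other vertex has degree $O(1)$ and is within distance $B$ of $o$;
\item $\HK(G')\le(1+O(\eps))\HK(G)$;
\item a tour of $G'$ lifts to a tour of $G$ at extra cost at most $2\eps n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q=\lceil B/\eps\rceil$, and call a nonempty set of at most $q$ vertices \emph{small}.

\emph{The LP for small sets.} We apply Theorem~\ref{thm:mwu} to the constraints $y(\delta(X))\ge2$ for small $X$. Column weights are cut values under the edge weights $w_e/(2c_e)$. Suppose that all small sets have cut value at least $\lambda$, and that a small set $X$ has cut value below $3\lambda/2$. Then the two sides of any bipartition of $X$ are joined by weight more than $\lambda/4$. Hence $X$ is connected by \emph{heavy} edges, those of weight at least $\lambda/q^2$. Moreover, each vertex of $X$ meets at most $q+3q^2/2$ heavy edges.

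We can thus list all such $X$ by a search of constant depth in a graph of constant degree. Each vertex is in $O(1)$ listed sets, so an iteration takes $O(m)$ work. To find the initial $\lambda$, start from $1/(2B)$ and multiply by $1+\eps$ until the list is nonempty. We obtain $y$ of cost at most $(1+O(\eps))\HK(G)$.

\emph{Rounding.} Let $K$ be the least power of two above $3q^2/\eps$. Round $y$ up to $O(\log n)$ binary digits at cost at most $\eps n$. Then remove the digits below $1/K$, starting from the last. To remove digit $2^{-i}$, treat each edge length separately. Partition the edges that have this digit into trails, so that each vertex ends at most one trail. Alternately add and subtract $2^{-i}$ along each trail.

In total, each edge changes by at most $1/K$, and each degree changes by at most $2/K$ per length. So the cost changes by at most $B^2n/K\le\eps n$. The cut of a set is its degree sum minus twice its internal weight, so the cut of a small set changes by at most $(2qB+q^2)/K\le\eps$. The new $y$ has $O(n)$ nonzero entries.

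\emph{Large sets.} Pick any vertex $o$. Keep the support of $y$, and add an edge of length $B$ from $o$ to every other vertex. Consider the minimal nonempty sets $X\subseteq V\setminus\{o\}$ with $y(\delta(X))<2-\eps$. They are disjoint by posimodularity, which says that
\[y(\delta(X\setminus X'))+y(\delta(X'\setminus X))\le y(\delta(X))+y(\delta(X')).\]
None is small, so there are at most $n/q$ of them. Put weight $2$ on one added edge into each, at cost at most $2\eps n$. Scaling $y$ now proves (b) for this graph.

Finally, all but $\eps n/B$ of the vertices have degree $O(1)$. Glue the exceptions to $o$, at price $2\eps n$. Gluing does not increase the Held--Karp bound.
\end{proof}

From now on in this section, $V$ is the set of non-root vertices of $G'$ and $n=|V|$. Let $d$ be the metric of $G'$, and let $d_v=d(o,v)$. A pair $uv$ of distinct vertices of $V$ is \emph{near} if $d(u,v)<d_u+d_v$. A shortest path for such a pair avoids $o$ and has fewer than $2B$ edges. So the \emph{near graph} has maximum degree $D=O(1)$ and can be computed efficiently.

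\subsection{A Gibbs Distribution on 1-Trees}

Form a multigraph on $V$ with a \emph{near edge} of cost $d(u,v)$ for every near pair, and a \emph{far edge} of cost $d_u+d_v$ for every pair. A \emph{$1$-tree} is a spanning tree of this multigraph together with an ordered pair of edges $ov_1,ov_2$, of costs $d_{v_1},d_{v_2}$. We allow $v_1=v_2$.

A \emph{sketch} is a pair $(F,\zeta)$, where $F$ is a forest of near edges on $V$ and $\zeta\in\mathbb Z_{\ge0}^V$ is nonzero on every component of $F$. We view it as the connected multigraph consisting of $F$ and $\zeta_v$ copies of each edge $ov$. The sketch of a $1$-tree is obtained by routing its far edges through $o$. This preserves the cost and the degrees in $V$.

Let $g(F,\zeta)$ be the cost of the sketch plus the cost of a cheapest perfect matching on its odd vertices. This is the cost of a tour of $G'$. Each edge in which two sketches or two $1$-trees differ changes $g$ by at most $4B$.

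Put $\beta=(1+\ln(D+1))/\eps$. For potentials $\pi\in\mathbb R^V$, let
\[z_v=e^{\pi_v},\qquad \lambda_{uv}=z_uz_ve^{-\beta d(u,v)},\qquad w_v=z_ve^{-\beta d_v}/\sqrt n,\qquad \bar w=\sum_vw_v .\]
Give a near edge the weight $\lambda_{uv}$, a far edge the weight $w_uw_v$, and an edge $ov$ the weight $w_v$. If the near edges of a $1$-tree $T$ form $k$ components, then the product of its weights is
\begin{equation}\label{eq:weight}
n^{-k}\exp\bigl(-\beta\cost(T)+\langle\pi,\deg_T\rangle\bigr).
\end{equation}
Let $Z(\pi)$ be the sum of these products, and let $\mu_\pi$ be the corresponding distribution. Theorem~\ref{thm:pp} applies to $\mu_\pi$, since each edge at $o$ can be modeled by a pendant bundle of parallel edges. The function
\[f(\pi)=\ln Z(\pi)-2\sum_v\pi_v\]
is convex, and its gradient is $\E_{\mu_\pi}[\deg]-2\cdot\mathbf 1$.

There is a description of $\mu_\pi$ without far edges. A \emph{configuration} is a forest $F$ of near edges, a root in each of its $k$ components, and a sequence of $k$ vertices. Its sketch has $\zeta_v$ equal to the number of occurrences of $v$ among the roots and in the sequence. Its weight is $\prod_{e\in F}\lambda_e\prod_vw_v^{\zeta_v}$, which again equals \eqref{eq:weight}.

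\begin{lemma}\label{lem:config}
The $1$-trees and the configurations with a given sketch have the same total weight.
\end{lemma}
\begin{proof}
Fix $F$, with components $C_1,\dots,C_k$. By the weighted form of Cayley's formula, the ways to complete $F$ by far edges have total weight $\bar w^{k-2}\prod_iw(C_i)$. The two edges at $o$ contribute $\bar w^2$. The product $\bar w^k\prod_iw(C_i)$ also enumerates the choices of roots and sequence. This is an identity of polynomials in the $w_v$, so we may compare coefficients.
\end{proof}

We therefore write $\mu_\pi$ for the distribution on configurations as well. Under it, the rooted forest has weight $\lambda_e$ per edge and $w_v\bar w$ per root. Given the forest, the sequence is drawn independently from $w/\bar w$.

\begin{lemma}\label{lem:star}
The function $f$ has a minimizer $\pi^*$ with $\|\pi^*\|_\infty\le\Gamma:=3\beta B+\ln(D+1)$. The distribution $\mu^*=\mu_{\pi^*}$ satisfies $\E_{\mu^*}[\cost]\le\HK(G')+\eps n$.
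\end{lemma}
\begin{proof}
\emph{Existence.} The vectors $\deg-2\cdot\mathbf 1$ have coordinate sum zero. They include $ne_v-\mathbf 1$ for every $v$, so their convex hull contains a neighborhood of $0$ in that hyperplane. Hence $f$ has a minimizer, and under $\mu^*$ every expected degree is $2$. Since $f$ is constant along $\mathbf 1$, we may assume that $\sum_vz_v=n$.

\emph{Size.} Let $\kappa=e^{-\beta B}$. Then $w_u\bar w\ge\kappa^2z_u$ and $\kappa z_v/n\le w_v/\bar w\le z_v/(\kappa n)$. Cutting $u$ from its parent $v$ is an injective map on rooted forests, so
\begin{equation}\label{eq:switch}
\Pr[v\text{ is the parent of }u]\le\frac{\lambda_{uv}}{w_u\bar w}\Pr[u\text{ is a root}]\le\frac{z_v}{\kappa^2}\Pr[u\text{ is a root}].
\end{equation}
The number $\deg(v)-1$ counts the children of $v$ and its occurrences in the sequence. Its mean is $1$, so $1\le Dz_v/\kappa^2+z_v/\kappa$. This gives $z_v\ge\kappa^2/(D+1)$.

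By \eqref{eq:switch}, a vertex $u$ is a root with probability at least $(1+\kappa^{-2}\sum_{v\text{ near }u}z_v)^{-1}$. Jensen's inequality gives $\E k\ge n\kappa^2/(D+1)$. Since $1\ge\E k\cdot w_v/\bar w$, we get $z_v\le(D+1)/\kappa^3$.

\emph{Cost.} Let $x$ be an optimal subtour LP solution for $d$ on $V\cup\{o\}$. Put $s_v=2-\sum_{u\text{ near }v}x_{uv}$ and $\bar k=\sum_vs_v/2\ge1$. Then
\[\HK(G')=\sum_{uv\text{ near}}d(u,v)x_{uv}+\sum_vd_vs_v.\]
Put $x_{uv}$ on each near edge and $s_v/2$ on each edge $ov$. A nonempty set $X\subseteq V$ spans weight at most $|X|-1$, by the subtour constraints. The set $X\cup\{o\}$ spans weight at most $|X|$, by the degree constraints, with equality for $X=V$. So this vector lies in the spanning tree polytope, and it is the mean of a random rooted forest.

Append a sequence drawn independently with probabilities $s_v/(2\bar k)\le1/\bar k$. The resulting distribution on configurations has $\E k=\bar k$, expected degrees $2$, expected cost $\HK(G')$ and entropy at least $\bar k\ln\bar k$. The Gibbs variational inequality and \eqref{eq:weight} give
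\[f(\pi^*)\ge-\bar k\ln(n/\bar k)-\beta\HK(G')\ge-n-\beta\HK(G').\]
On the other hand, the sum of $n^{-k}$ over all configurations is the number of rooted forests, which is at most $(D+1)^n$. Hence
\[f(\pi^*)=\mathrm{Entropy}(\mu^*)+\E_{\mu^*}[\ln n^{-k}]-\beta\E_{\mu^*}[\cost]\le n\ln(D+1)-\beta\E_{\mu^*}[\cost].\]
The two inequalities prove the claim.
\end{proof}

\begin{lemma}\label{lem:transfer}
There is a constant $\delta>0$ such that $f(\pi)\le f(\pi^*)+\delta n$ implies $\E_{\mu_\pi}[g]\le\alpha\HK(G')+O(\eps)n$.
\end{lemma}
\begin{proof}
Merge parallel near and far edges. Split $o$ into two vertices, one for each of its two edges, and join them by an edge $e_0$ of length zero. Now $\mu^*$ is a distribution on spanning trees. Let $x^*$ be its marginals, with $x^*_{e_0}=1$. All degrees of $x^*$ are $2$. Every cut has a side $X$ that does not contain both copies of $o$, and this side spans weight at most $|X|-1$. So $x^*$ is feasible for the subtour LP.

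Under any distribution with these marginals, both copies of $o$ are always leaves. On such trees, $\ln\mu^*$ is an affine function of the edge indicators. Hence $\mu^*$ is the maximum entropy distribution for its marginals. Theorem~\ref{thm:kko} and Lemma~\ref{lem:star} give $\E_{\mu^*}[g]\le\alpha(\HK(G')+\eps n)$.

Since the expected degrees under $\mu^*$ are $2$, we have $\mathrm{KL}(\mu^*\|\mu_\pi)=f(\pi)-f(\pi^*)\le\delta n$. For $\theta>0$, the entropy inequality and Theorem~\ref{thm:pp} give
\[\theta\bigl(\E_{\mu_\pi}g-\E_{\mu^*}g\bigr)\le\mathrm{KL}(\mu^*\|\mu_\pi)+\ln\E_{\mu_\pi}e^{\theta(\E_{\mu_\pi}g-g)}\le\delta n+O(\theta^2B^2n).\]
Take $\theta=\eps/B^2$ and $\delta=\eps\theta$.
\end{proof}

\subsection{Computing the Potentials}

Let $Q$ be the Laplacian of the near graph with weights $\lambda$, plus the diagonal matrix with entries $w_v\bar w$. Consider the walk that moves from $v$ to $u$ with probability $M_{vu}=\lambda_{uv}/Q_{vv}$, and otherwise \emph{stops}. If $\|\pi\|_\infty\le\Gamma$, it stops at each step with probability at least some constant $\eta>0$.

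\begin{lemma}\label{lem:fw}
For any constant $\delta>0$, one can efficiently compute $\pi$ with $\|\pi\|_\infty\le\Gamma$ and $f(\pi)\le f(\pi^*)+\delta n$, together with a number $\hat k\in[0,n]$ within $\delta n$ of $\E_{\mu_\pi}[k]$.
\end{lemma}
\begin{proof}
By Kirchhoff's formula, $v$ is a root with probability $w_v\bar wQ^{-1}_{vv}$. A near edge $uv$ is present with probability $\lambda_{uv}(Q^{-1}_{uu}+Q^{-1}_{vv}-2Q^{-1}_{uv})$. Truncating $Q^{-1}=\sum_{i\ge0}M^i\operatorname{diag}(Q)^{-1}$ after $t$ terms changes these probabilities by $O((1-\eta)^t/\eta)$. For constant $t$, the truncated values are computed from neighborhoods of constant size. The expected number of occurrences of $v$ in the sequence is $\E k\cdot w_v/\bar w$. So for any constant $\delta'>0$ we obtain $\E k$ within $\delta'n$, and $\nabla f$ within $\ell_1$-error $\delta'n$, in $O(n)$ work.

Run the Frank--Wolfe method \cite{FW56} on the box $[-\Gamma,\Gamma]^V$. That is, start from $0$ and repeat $\pi\leftarrow(1-\theta)\pi-\theta\Gamma\operatorname{sign}(\nabla)$, where $\nabla$ is the estimated gradient. The second derivative of $f$ in direction $y$ is $\operatorname{Var}\langle y,\deg\rangle$, which is $O(n\|y\|_\infty^2)$ by Theorem~\ref{thm:pp}. Since $\pi^*$ lies in the box, the gaps $\Delta_i=f(\pi^{(i)})-f(\pi^*)$ satisfy
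\[\Delta_{i+1}\le(1-\theta)\Delta_i+2\theta\Gamma\delta'n+O(\theta^2\Gamma^2n),\qquad\Delta_0\le4\Gamma n.\]
For small constants $\theta$ and $\delta'$, constantly many steps suffice.
\end{proof}

\subsection{Rounding by a Local Rule}

Give every vertex a \emph{label} of $O(1)$ independent random bits. A \emph{local rule} is an algorithm with $O(1)$ rounds, in each of which every vertex does constant work and communicates with its neighbors in the near graph. It may use the labels and data precomputed without them.

\begin{lemma}\label{lem:sample}
Let $\delta>0$ be a constant, and let $\pi,\hat k$ be as in Lemma~\ref{lem:fw}. There is a local rule that always outputs a sketch, and whose output can be coupled with the sketch of a sample from $\mu_\pi$ so that they differ in at most $5\delta n$ edges in expectation.
\end{lemma}
\begin{proof}
We use Wilson's cycle popping \cite{Wil96}. Each vertex has a stack of independent steps of the walk above. While the top entries form a cycle, they are popped. The popped cycles and the final forest do not depend on the order. The forest, rooted at the vertices whose top entry is a stop, has the distribution given by $\mu_\pi$. The path from $v$ to its root is the loop erasure of the walk from $v$. The number of entries read from the stack of $v$ is the number of visits of that walk to $v$.

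The local rule runs $t_2$ rounds, and in each round it pops all cycles of length at most $t_2$. Then every vertex whose pointers do not lead to a stop within $t_1$ steps becomes a root. The result is a rooted forest.

Define the \emph{size} of a popped cycle as the number of entries in it and in all cycles that must be popped before it. Our rule pops every cycle of size at most $t_2$. To bound the others, first draw the stacks from the walk with matrix $M/(1-\eta/2)$, which stops with probability at least $\eta/2$. Then overwrite each entry by a stop with probability $\eta/2$. This gives the correct distribution.

Before overwriting, at most $2n/\eta$ entries would be popped in expectation. A cycle is popped afterwards only if it was popped before and none of the entries counted in its size was overwritten. So the expected number of top entries that are wrong after $t_2$ rounds is at most $(1-\eta/2)^{t_2}2n/\eta$. The expected number of wrong final pointers is then at most
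\[(1-\eta)^{t_1-1}n+(D+1)^{t_1}(1-\eta/2)^{t_2}2n/\eta.\]
This is below $\delta n$ for suitable constants $t_1$ and $t_2$. Each wrong pointer accounts for at most two edges.

In place of the sequence, each $v$ takes an independent Poisson number of edges $ov$, with mean $\hat kw_v/\bar w=O(1)$. This amounts to a sequence whose length is Poisson with mean $\hat k$. By Theorem~\ref{thm:pp}, that length differs from $k$ by at most $\delta n+O(\sqrt n)\le2\delta n$ in expectation. Finally, truncating the Poisson variables and rounding all probabilities to $O(1)$ bits changes at most $\delta n$ further edges in expectation.
\end{proof}

\begin{lemma}\label{lem:match}
A local rule turns any sketch $(F,\zeta)$ into a tour of cost at most $g(F,\zeta)+\eps n$.
\end{lemma}
\begin{proof}
Let $O$ be the set of odd vertices in $V$. Give each near pair $uv$ in $O$ the weight $d_u+d_v-d(u,v)$, which is an integer in $[1,2B]$. Given a matching of such pairs, we join the pairs directly and join the rest of $O$ to $o$. This costs $\sum_{v\in O}d_v$ minus the weight of the matching, and a maximum weight matching gives a cheapest parity correction. It remains to find one within additive error $\eps n$.

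Let $t=\lceil12B/\eps\rceil$. Color $V$ with $O(1)$ colors so that the balls of radius $t$ in the near graph around vertices of one color are disjoint. A \emph{sweep} goes through the colors. At each vertex of the current color, it makes the best change to the matching inside the ball, provided that this gains weight.

Suppose that a sweep starts with error above $\eps n$. Remove at most $3n/t$ edges from an optimal matching, so that its symmetric difference with the current matching has components of at most $t$ edges. This loses at most $\eps n/2$, so $\Omega(n)$ of these disjoint components are improvements. For each of them, the sweep makes a gain in some ball that meets it. A ball meets $O(1)$ components, so the sweep gains $\Omega(n)$. All matchings weigh at most $Bn$, so $O(1)$ sweeps suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
For small enough $\delta$, Lemmas~\ref{lem:transfer}--\ref{lem:match} give a local rule whose output is a tour of $G'$ of expected cost at most $\alpha\HK(G')+O(\eps)n$. This cost is a sum of terms, each depending only on the labels in one ball of constant radius. Color $V$ with $O(1)$ colors so that every such ball has distinct colors. Give all vertices of one color the same random label. The expected cost does not change, and there are now only $O(1)$ outcomes. Try them all, and lift the best tour by Lemma~\ref{lem:degree}.
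\end{proof}

\section{Reducing to Bounded Graphs}\label{sec:reduction}

In this section we prove Theorem~\ref{thm:reduction}. From here on, all constants in bounds on costs are absolute. We use a large constant $x_0=x_0(\eps)$ and an inverse polylogarithmic accuracy $\gamma$, both fixed below.

\subsection{Excess and the Splitting Lemma}

Let $H$ be a solution of an instance, and let $L=\dist(s,t)$. Write $\pl(H)$ for the cost of the plain edges of $H$. Define
\[|H|=c(U)+\pl(H),\qquad\ex(H)=c(U)+2\pl(H)-L.\]
Since $H$ connects $s$ to $t$, we have $|H|\ge L$. So the \emph{excess} $\ex(H)$ is at least $\pl(H)$.

An instance has \emph{range} $(r,R)$ if all its edges have length at least $r$, all its tubes have length at most $120r$, and all its vertices are within distance $R$ of $s$. The \emph{width} of the range is $x=\log(R/r)$.

Fix an integer \emph{shift} $u$. For a range of width $x>x_0$, let
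\[\nu=\lfloor\log(x/8)\rfloor,\qquad k=\nu^4.\]
Let $\sigma_0$ be the least number $2^i\ge2^{x/4}r$ with $i\equiv u\pmod{2^\nu}$. The \emph{candidate scales} are $\sigma=\sigma_0k^{4j}$ for $0\le j<k^3$. With a scale $\sigma$ we associate
\[\rho=k\sigma,\qquad\ell=k^2\sigma.\]
For large $x_0$ we have $k^{4k^3}\le2^{x/8}$, and so
\begin{equation}\label{eq:middle}
2^{x/4}r\le\sigma\le\ell\le2^{-x/2}R,\qquad\ell^2\le\sigma R.
\end{equation}

\begin{lemma}[Splitting]\label{lem:split}
Let $I$ have range $(r,R)$ of width $x>x_0$, and let $\gamma\le1/k$. An efficient algorithm either certifies that $I$ has range $(r,2^{0.9x}r)$, or does the following. It selects a candidate scale $\sigma$ and calls some plain edges \emph{long}, all of length above $\sigma/2$. It builds an instance $I'$ with a price $\Pi$, as in Lemma~\ref{lem:lift}.

The instance $I'$ consists of a \emph{frame}, which contains $s,t$ and has only plain edges, and of \emph{pieces}. Each piece is an instance that is attached to the frame at its terminals and is otherwise disjoint from the rest. Moreover:
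\begin{enumerate}[label=(\alph*)]
\item Every piece has range $(r,13\ell)$. If its terminals are distinct, their distance in the piece lies in $[\ell/12,9\ell]$. Frame edges have length at least $\ell$, and $s$ has an edge of length $(1+\gamma)R$ to every other frame vertex.
\item Let $H$ be a solution of $I$ that uses $n_H$ long edges, and put $Y=(\ex(H)+\gamma|H|)/\sqrt k$. Then $I'$ has a solution $H'$ of the same parity that restricts to a solution of every piece. Each of $\Pi$, $\cost(H')-\cost(H)$ and $\pl(H')-\pl(H)$ is at most $O(Y+\ell n_H)$.
\item Every plain edge used by $H'$ is inherited from $H$ or new. An inherited long edge lies in the frame and has grown by $8\ell$. Other inherited edges keep their length. The new edges are frame edges of length at most $9\ell$, at most $2n_H+O(Y/\ell)$ piece edges of length $4\ell$, and at most $n_H+O(Y/\rho)$ piece edges of length at most $\sigma$.
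\end{enumerate}
\end{lemma}

Distinct terminals of a piece may be attached to the same frame vertex.

\subsection{The Recursion}

The procedure \textsc{Reduce} takes an instance $I$ with a range. It returns a list $\mathcal F$ of instances with equal terminals, and numbers
\[\omega\ge0,\qquad\lambda\in[L,(1+\gamma)L],\qquad b\in[\lambda,3\lambda].\]
Put $\val_0=\omega+2\lambda$ and $\val_1=\omega+b$. The output has the following property.
\begin{quote}
$(*)$ From solutions of the instances in $\mathcal F$ of total cost $z$, we can build a solution of $I$ of either parity $p$ with cost at most $\val_p+z$.
\end{quote}

\paragraph{Algorithm.}
Compute an $s$--$t$ path of length $\lambda\le(1+\gamma)L$. Let $N_0=\lceil2^{x_0+3}/\eps\rceil$. Obtain $\mathcal F$ and two numbers $v_0,v_1$ as follows.
\begin{enumerate}
\item Suppose that $x\le x_0$ and that $I$ has at most $N_0$ vertices and tubes in total. Keep one shortest plain edge per pair of vertices, and find the optimum $v_p$ for each parity by enumeration. Let $\mathcal F$ be empty.
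\item Suppose that $x\le x_0$ and that $I$ is larger. Let $\mathcal F$ consist of $I$ with $s$ and $t$ glued, and let $v_0=v_1=2\lambda$.
\item Suppose that $x>x_0$, and apply Lemma~\ref{lem:split}. If it certifies a smaller range, return the result for that range. Otherwise, run \textsc{Reduce} on all pieces in parallel, obtaining $(\mathcal F_i,\omega_i,\lambda_i,b_i)$. Form the \emph{coarse instance} $I_0$ from the frame by adding a tube of length $\lambda_i$ and odd cost $b_i$ in place of each piece with distinct terminals. It has range $(\ell/12,(1+\gamma)R)$. Run \textsc{Reduce} on $I_0$. Let $\mathcal F$ be the union of all lists, and let
\[v_p=\Pi+\sum_{i\ge1}\omega_i+\val_p(I_0).\]
\end{enumerate}
Finally, set $\val_p=\min\{v_p,v_{1-p}+\lambda\}+2\gamma\lambda$. This determines $\omega$ and $b$.

\paragraph{Validity.}
In all cases $v_0\ge2L$ and $v_1\ge L$. In case 1, a solution costs at least its length, and an even solution contains two edge-disjoint $s$--$t$ paths when multiplicities are counted. In case 3, use the last claim of Lemma~\ref{lem:lift}. It follows that $\val_0\ge2\lambda$ and $|\val_0-\val_1|\le\lambda$, so $\omega$ and $b$ lie in the required intervals.

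To check $(*)$ in case 3, take a solution of $I_0$. Replace each tube by a solution of its piece with the same parity, add solutions of the remaining pieces, and lift. Adding the path of length $\lambda$ switches the parity when this is cheaper. Cases 1 and 2 are clear.

\paragraph{The Initial Call.}
Let $Z$ be the weight of a minimum spanning tree of $G$. Raise every length to at least $\eps Z/n$, and delete the edges longer than $2Z$. An optimal solution has at most $2n$ edges and cost at least $Z$, so the optimum grows by a factor of at most $1+2\eps$. The new instance has no tubes and has range $(\eps Z/n,2Z)$, of width $O(\log n)$. Let $\OPT$ be its optimum for parity $1$. This covers tours as well, by taking $s=t$.

Let $\nu_{\max}$ be the value of $\nu$ for this range. We run \textsc{Reduce} for each of the $O(\log n)$ shifts $0\le u<2^{\nu_{\max}}$.

\paragraph{Work and Depth.}
By \eqref{eq:middle}, the width of a child call is at most $0.9$ times that of its parent. So the recursion depth is at most some $d=O(\log\log n)$. Take
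\[\gamma=\eps\,3^{-d-1}\nu_{\max}^{-4}.\]
The children of a call have total size at most a constant times the size of the call. Hence all calls together have size $2^{O(d)}m=\tilde O(m)$. They run in $O(2^d)$ consecutive stages, which is polylogarithmic. The same bounds apply to building the solution in $(*)$.

\subsection{Bounding the Error}

\begin{lemma}\label{lem:error}
If $x_0$ is large enough, then for some shift the initial call satisfies
\[\val_1+\sum_{F\in\mathcal F}\OPT(F)\le(1+O(\eps))\OPT.\]
\end{lemma}
\begin{proof}
Start with an optimal solution and pass it down the recursion, so that every call has a solution $H$. A piece receives the restriction of the solution $H'$ of Lemma~\ref{lem:split}. The coarse instance receives the frame part of $H'$, and each tube is used with the parity of its piece.

For a call that splits, let $\Delta\ge0$ be the least upper bound on $0$, $\cost(H')-\cost(H)$ and $\pl(H')-\pl(H)$. Define its error as $\err=\Pi+\Delta+3\gamma|H|$. Define $\err=3\gamma|H|$ in case 1, $\err=4R$ in case 2, and $\err=0$ for a call that only shrinks its range. Let $\mathcal E$ be the sum of all errors.

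If $H$ has parity $p$, then $\val_p+\sum_{F\in\mathcal F}\OPT(F)$ is at most $\cost(H)$ plus the errors of the call and its descendants. This follows by induction, because $2\gamma\lambda\le3\gamma|H|$ and because the tube of piece $i$, used with parity $p_i$, costs $\val_{p_i}(I_i)-\omega_i$. So it suffices to show that $\mathcal E=O(\eps)(\OPT+\mathcal E)$.

\emph{The children share the excess.} Consider a call that splits. Let $L_i$ be the distance between the terminals in piece $i$, and $L_0$ that in the coarse instance. The total excess of the children is
\[c(U)+2\pl(H')+\sum_{i\ge1}(\lambda_i-L_i)-L_0.\]
We have $\sum_{i\ge1}(\lambda_i-L_i)\le\gamma|H'|$ and $L_0\ge L-\Pi/2$. So this total is at most $\ex(H)+3\err$. Excesses are nonnegative. Therefore any set of calls, none of which descends from another, has total excess at most $2\OPT+3\mathcal E$.

Similarly, the values $|H|$ of the children sum to at most $3(|H|+\Delta)$. So over all calls,
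\[\sum\gamma|H|\le\gamma3^{d+1}(\OPT+\mathcal E)\le\eps(\OPT+\mathcal E).\]
In case 2 we have $\ex(H)\ge r(N_0/2-1)-R\ge R/\eps$, so these calls have total error $O(\eps)(\OPT+\mathcal E)$. Each value of $\nu$ occurs at most seven times on a path of the recursion. Since $\sqrt k=\nu^2$ and $\sum\nu^{-2}$ converges, a large $x_0$ gives
\[\sum Y=O(\eps)(\OPT+\mathcal E),\]
where the sum is over the calls that split. By Lemma~\ref{lem:split}(b), it remains to bound $\mathcal T=\sum\ell\,n_H$ over these calls.

\emph{The history of an edge.} Follow a plain edge from its \emph{birth}, either in the initial solution or as a new edge, through the calls that inherit it. Let $\xi$ be its length at birth. Whenever it is long, it contributes $\ell$ to $\mathcal T$, grows by $8\ell$, and moves to an instance with $r=\ell/12$. By induction its length is always at most $\xi+108r$. So by \eqref{eq:middle} it can be long only if $\sigma\le4\xi$. Also, its successive contributions at least double, so their sum is at most twice the last one.

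\emph{New edges.} Consider the edges born in a call with parameters $\sigma,\rho,\ell$. A frame edge of length at most $9\ell$ is never long afterwards. Every call on a piece or below it has $R'\le26\ell$, because $(1+\gamma)^d\le2$. By \eqref{eq:middle}, its parameters satisfy $\ell'\le\ell/20$ and $\ell'\le\sqrt{26\sigma'\ell}$. So a piece edge of length $4\ell$ contributes at most $\ell/10$. A piece edge of length at most $\sigma$ contributes at most $2\sqrt{104\sigma\ell}\le21\rho$.

Let $\mathcal T_0$ be the contribution of the edges of the initial solution. Lemma~\ref{lem:split}(c) now gives $\mathcal T\le\mathcal T_0+\mathcal T/2+O(\sum Y)$, that is, $\mathcal T\le2\mathcal T_0+O(\sum Y)$.

\emph{Initial edges.} Fix such an edge, of length $\xi$, and fix $\nu$. Let $\sigma^*$ be the largest number $2^i\le4\xi$ with $i\equiv u\pmod{2^\nu}$. If the edge is long in a call with this $\nu$, then $\sigma_0\le\sigma^*$, and so
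\[\ell\le\min\{4k^2\xi,\ k^{4k^3}\sigma^*\}.\]
This bound depends only on $\xi$, $\nu$ and $u$. For a uniformly chosen shift, $\sigma^*$ is uniform among the $2^\nu$ largest powers of two that are at most $4\xi$. So the bound has average $O(2^{-\nu}k^6\xi)$. We sum this over all edges and all $\nu\ge\lfloor\log(x_0/8)\rfloor$. For large $x_0$, the average of $\mathcal T_0$ is at most $\eps\OPT$, and some shift attains this.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
It remains to turn each $F\in\mathcal F$ into a bounded graph. Let $F$ have range $(r,R)$, and take $\eps r$ as the unit of length. Round the plain edges up to whole units. Replace a tube $e=vv'$ by a new vertex $z$, one path from $v$ to $z$, and two paths from $z$ to $v'$. The paths consist of unit edges. The first has length $(3c_e-b_e)/2$ and the other two have length $(b_e-c_e)/2$, each rounded up to a positive number of units. The diameter is $O(2^{x_0}/\eps)$ units, which defines $B$.

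Suppose that all edges of this gadget are used and its inner degrees are even. Then its degrees at $v$ and $v'$ have the same parity. Up to four units, the cheapest even choice costs $2c_e$ and the cheapest odd choice costs $b_e$. A tour omits at most one edge of each path, and adding two copies of these edges costs at most six units. Every edge of $F$ has length at least $r$. So solutions of $F$ and tours of the new graph convert into each other at a factor $1+O(\eps)$.

Given $\alpha'$-approximate tours, we apply $(*)$ for every shift and return the best result. By Lemma~\ref{lem:error} it costs at most $(\alpha'+O(\eps))\OPT$.
\end{proof}

\section{Splitting at One Scale}\label{sec:split}

In this section we prove Lemma~\ref{lem:split}. Throughout, $k$ exceeds a large absolute constant.

\subsection{The Spine and the Height Function}

Multiply the lengths of the plain edges by $1+1/\sqrt k$, and let the \emph{spine} $P$ be the $s$--$t$ path given by Theorem~\ref{thm:sssp}. In terms of the original lengths, each subpath satisfies
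\begin{equation}\label{eq:spine}
c(P[v,v'])\le(1+2/\sqrt k)\dist(v,v').
\end{equation}
Let $S$ consist of $P$, the tubes, and a minimum spanning tree of the graph in which these are contracted. If $c(S)\le2^{0.9x}r$, we certify the smaller range. So assume otherwise.

Call an edge of $S$ \emph{chargeable} unless it is a tube on $P$. Let $W$ be the total length of the chargeable edges.

\begin{lemma}\label{lem:W}
For every solution $H$ we have $W/k=O(Y)$.
\end{lemma}
\begin{proof}
Let $z$ be the length of the plain edges of $P$. Comparing $P$ with an $s$--$t$ path in $H$ gives
\[L+z/\sqrt k\le(1+\gamma)(c(U)+2\pl(H)).\]
So $z\le\sqrt k(\ex(H)+2\gamma|H|)$. The tubes outside $P$ have length $c(U)-c(P)+z\le\ex(H)+z$. The spanning tree has length at most $\pl(H)\le\ex(H)$.
\end{proof}

Define auxiliary lengths $a_e=c_e$ on $P$ and $a_e=2c_e$ elsewhere. For $\sigma>0$, let $G_\sigma$ consist of $S$ and all edges with $a_e\le\sigma$. In the rest of this section, distances refer to $G_\sigma$ with the lengths $a$, unless stated otherwise. We regard edges as line segments, so that we can speak of their interior points.

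Fix a candidate scale $\sigma$. An edge is \emph{short} if $a_e\le\sigma$, and \emph{long} otherwise. Tubes are short by \eqref{eq:middle}. Apply Theorem~\ref{thm:sssp} to $G_\sigma$ with source $s$, and divide the distances by $1+\gamma$. We obtain a \emph{height} $h$ and a \emph{parent tree}. Extend $h$ linearly to the edges. Then $h$ is $1$-Lipschitz, and it falls at rate at least $1-1/k$ along the parent tree towards $s$.

By \eqref{eq:spine} and the factor $2$ in $a$, every detour from $P$ is longer than the subpath it replaces, even after stretching. So the parent tree contains $P$. Every long edge of $S\setminus P$ is a bridge of $G_\sigma$, by the cut property of minimum spanning trees. Hence the parent tree contains all long edges of $G_\sigma$.

\subsection{Most Scales Are One-Dimensional}

A set of points is \emph{separated} if its pairwise distances exceed $\rho$. For an integer $i$, let $X_i$ be the set of points of $G_\sigma$ whose height is within $2\sigma$ of $i\sigma$ and whose distance from $P$ exceeds $\rho$. A point of a separated set $N\subseteq X_i$ is \emph{crowded} if it is within $100\ell$ of $P$ or of another point of $N$. Let $\kappa_i$ be the largest number of crowded points in such a set.

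\begin{lemma}\label{lem:crowd}
The average of $\sigma\sum_i\kappa_i$ over the candidate scales is $O(W/k)$.
\end{lemma}
\begin{proof}
A \emph{$\sigma$-skeleton} is a finite rooted forest drawn in $G_\sigma$, with its roots on $P$, such that every point of $S$ is within $\sigma$ of $P$ or of the drawing. Its edges are drawn as walks, which may overlap and may end inside edges. Its length is the sum of the lengths of these walks.

Let $\Phi(\sigma)$ be the infimum of the lengths of $\sigma$-skeletons. It is nonincreasing in $\sigma$. Cutting open the cycles of $S$ shows that $\Phi\le2W$. We prove that
\begin{equation}\label{eq:drop}
\sigma\sum_i\kappa_i\le4\bigl(\Phi(\sigma)-\Phi(k^4\sigma)\bigr)+O(W/k).
\end{equation}
The differences telescope over the $k^3$ candidates, so this proves the lemma.

For each $i$, take a separated set that attains $\kappa_i$ and extend it to a maximal separated set $N_i\subseteq X_i$. It still has $\kappa_i$ crowded points.

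\emph{A fine skeleton pays for all points.} Let $F$ be a $\sigma$-skeleton. Call a non-root point of $F$ \emph{pruned} if it and its descendants are drawn within a set of diameter less than $\rho$. The other points form a $(\rho+\sigma)$-skeleton. Let $\mu$ be the length measure on $F$, with the pruned part counted twice. Its total mass is at most $2\,\mathrm{length}(F)-\Phi(k^4\sigma)$.

Consider the open ball of radius $\rho/2$ around a point of $N_i$. It misses $P$, and some point $y$ of $F$ is drawn within $2\sigma$ of its center. Move from $y$ towards the root until the first point $z$ that is outside the ball or has a descendant outside it. Let $\xi$ be the length traveled. All points before $z$ are pruned.

If $z$ is outside the ball, then $\xi\ge\rho/2-2\sigma$. Otherwise, two paths of $F$ lead from $z$ out of the ball, one towards the root and one towards that descendant. They are internally disjoint from each other and from the path traveled. Each has length at least $\rho/2-2\sigma-\xi$ inside the ball. In both cases the ball has $\mu$-mass at least $\rho-4\sigma=(k-4)\sigma$.

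The balls for one $i$ are disjoint. Since $h$ is $1$-Lipschitz, a point lies in balls for at most $k+5$ values of $i$. Therefore
\begin{equation}\label{eq:fine}
\sigma\sum_i|N_i|\le2\Phi(\sigma)-\Phi(k^4\sigma)+O(W/k).
\end{equation}

\emph{A coarse skeleton skips half of the crowded points.} Start with the empty forest. Suppose that some point of the parent tree is at distance more than $300k\ell$ from $P$ and the current drawing. Descend from it along the parent tree until this distance first equals $300\ell$. Add the path traveled, which we call a \emph{trunk}, and attach it by a path of length $300\ell$. Repeat while possible. Every point of $S$ is within $\sigma$ of the parent tree, so we end with a $k^4\sigma$-skeleton.

Each trunk has length at least $300(k-1)\ell$, and $h$ falls along it at rate at least $1-1/k$. Let $t_i$ be the number of trunks with a point at height $i\sigma$. Then the skeleton has length at most $(1+O(1/k))\sigma\sum_it_i$.

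These $t_i$ points are at distance at least $300\ell$ from $P$ and from each other. So each lies in $X_i$ and is within $\rho$ of a point of $N_i$. If that point is crowded, then it has a partner in $N_i$ within $100\ell$, which is crowded as well. The points and partners of different trunks are distinct. Hence $t_i\le|N_i|-\kappa_i/2$. The left side of \eqref{eq:fine} is $O(W)$, so
\[\Phi(k^4\sigma)\le\sigma\sum_i\bigl(|N_i|-\kappa_i/2\bigr)+O(W/k).\]
Together with \eqref{eq:fine}, this gives \eqref{eq:drop}.
\end{proof}

\subsection{The Splitting Algorithm}

Fix a forest in $S\setminus P$ that joins every vertex $v$ to a unique vertex $v^*$ of $P$. Call $v$ \emph{deep} if its path in this forest has $a$-length above $\rho$, and \emph{shallow} otherwise. Concatenate Euler tours of the trees, and cut the result into \emph{intervals} of length $\rho$. Assign each deep vertex to the interval of its first visit. The deep vertices of one interval lie on a walk of length at most $\rho$ in one tree. Only $O(W/\rho)$ intervals contain deep vertices.

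An edge $vv'$ \emph{crosses} a height $\tau$ if $h(v)<\tau\le h(v')$, and then $v'$ is its \emph{upper end}. The following construction depends on $\sigma$ and on an \emph{offset} $i_0\in\{0,\dots,k^2-1\}$.

\begin{enumerate}
\item \textbf{Choose levels.} For every $i\equiv i_0\pmod{k^2}$, choose a height in $[i\sigma,(i+1)\sigma)$ crossed by the fewest short edges of $S\setminus P$. Discard those within $\ell/4$ of $0$ or of $h(t)$. The remaining heights are the \emph{levels}. Consecutive levels differ by at least $\ell-\sigma$ and at most $3\ell+\sigma$.

\item \textbf{Delete chords.} A \emph{chord} is a short edge outside $S$ that crosses a level and has two shallow ends. Delete all chords.

\item \textbf{Choose portals.} The \emph{special portals} are $s$, $t$ and the ends of the long edges of $S$. The \emph{portals of level $\tau$} are the upper ends of the short edges of $S$ that cross $\tau$, and the deep vertices with height within $\sigma$ of $\tau$. Every remaining short edge that crosses a level now has a portal as an end.

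\item \textbf{Glue nearby portals.} First glue the deep level portals of each interval, along walks of total length at most $\rho$. Next, compute a $2$-approximate shortest path forest from all level portals in $G_\sigma$. Each edge between two of its trees gives a walk between two portals. Among the walks of length at most $12\rho$, glue along a spanning forest of the groups formed so far.

The resulting groups, and the remaining special portals as singletons, are the \emph{classes}. Level portals within $6\rho$ of each other are in one class. A class of level portals is connected by steps of length at most $12\rho$, so it belongs to one level. The \emph{height} of a class is this level, or the height of its only vertex if it has no level.

\item \textbf{Form pieces.} Take the graph of the remaining short edges and remove the portals. Each component, with its incident edges and their ends, is a piece. Each remaining short edge between two portals is also a piece. For each non-portal $v$, find a portal $\hat v$ within distance $4\ell$ in its piece, and add to the piece a plain edge $v\hat v$ of length $4\ell$. For a portal $v$, let $\hat v=v$.

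\item \textbf{Glue bad pieces.} A piece is \emph{good} if it touches one class, or two classes whose heights differ by at least $\ell/5$. These classes are its terminals. Every short edge $vv'$ of a bad piece gives a walk of length at most $9\ell$ from $\hat v$ to $\hat v'$. Glue along a spanning forest of all these walks on the classes, at price $18\ell$ each. Now every bad piece has one terminal.

\item \textbf{Build the frame.} Its vertices are the glued classes. Replace every long edge $e=vv'$ by an edge $\hat v\hat v'$ of length $c_e+8\ell$. Add an edge of length $(1+\gamma)R$ from $s$ to every other frame vertex.

\item \textbf{Clean up.} Call a chargeable edge \emph{exposed} if the heights of both its ends are within $2\rho$ of one level. Let $W'$ be the total length of the exposed edges. Glue the two ends of every short exposed edge, at total price $2W'$.
\end{enumerate}

Let $n_S$ be the number of long edges of $S$. The algorithm tries all $k^5$ pairs $(\sigma,i_0)$ and keeps the one that minimizes $\Pi+\ell n_S$. Only levels close to the height of a vertex need to be constructed. Every step is then efficient by Section~\ref{sec:prelim}.

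\begin{lemma}\label{lem:shape}
The portals $\hat v$ can be found efficiently, and Lemma~\ref{lem:split}(a) holds.
\end{lemma}
\begin{proof}
Descend from $v$ along the parent tree until we reach a portal or the next edge is a chord. We stop before any long edge, and at the latest just after crossing a level. Suppose that we stop at a chord that crosses $\tau$. We are then at a shallow vertex, and we follow the forest to $P$. We arrive at a height within $2\rho$ of $\tau$, so $0<\tau<h(t)$ by step 1. Following $P$ towards height $\tau$ leads to a portal.

Up to its first portal, this walk lies in the piece of $v$ and has length at most $3.5\ell$. So one application of Theorem~\ref{thm:sssp}, with the portals as sources, finds every $\hat v$.

Each vertex of a piece is within $4\ell$ of a terminal. Since the piece is connected by short edges, two terminals are within $9\ell$ of each other. This gives the range. For the lower bound, let the terminals have heights $y_1<y_2$. The non-portal vertices of the piece lie between two consecutive levels. So step 8 does not affect the heights in $(y_1+3\rho,y_2-3\rho)$. A path between the terminals uses an edge of length $4\ell$, or passes through all these heights on short edges. Its $c$-length is at least $(\ell/5-6\rho)/2\ge\ell/12$. The claims about the frame are clear.
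\end{proof}

\subsection{Bounding the Price}

Let $n_{\mathrm{bad}}$ be the number of pairs glued in step 6.

\begin{lemma}\label{lem:bad}
If $2W\le\sigma$, then $n_{\mathrm{bad}}=0$. In any case, $n_{\mathrm{bad}}=O(1+n_S+\sum_{i\equiv i_0}\kappa_i)$.
\end{lemma}
\begin{proof}
Fix a level $\tau$. If it has portals within $\rho$ of $P$, then $0<\tau<h(t)$, and these portals are within $3\rho$ of the point of $P$ at height $\tau$. So they lie in one class, and we make that point a \emph{representative} of the class. Among the other portals of the level, choose a maximal separated set, and let each member represent its own class. Every level portal is now within $3\rho$ of a representative of its class.

If $2W\le\sigma$, then $n_S=0$ and every vertex is within $\sigma$ of $P$. The classes are $\{s\}$, $\{t\}$ and one class for each level between $0$ and $h(t)$. Also $h(t)\ge\ell$, because $c(S)>2^{0.9x}r$. So the heights of the classes differ pairwise by at least $\ell/4$. A piece touches at most two of them, and is therefore good.

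In general, call a representative \emph{lonely} if no other representative of its level is within $100\ell$. At most $2\sum_{i\equiv i_0}\kappa_i$ representatives are not lonely. Call these, and the special portals, \emph{obstacles}. A ball of radius $30\ell$ meets $O(1)$ levels and contains at most one lonely representative of each. Hence all but $O(1+n_S+\sum_{i\equiv i_0}\kappa_i)$ classes have a representative $z$ at distance more than $30\ell$ from every obstacle. We show that no bad piece touches such a class.

Every portal within $29\ell$ of $z$ is a level portal within $3\rho$ of a lonely representative. Its class is connected by steps of length at most $12\rho$, so the whole class is within $3\rho$ of that representative.

Suppose that a bad piece touches the class of $z$. The classes it touches are connected by the walks of step 6, which have length at most $9\ell$. So within $20\ell$ of $z$ we find three of these classes, or two whose heights differ by less than $\ell/5$. A piece touches portals of at most two levels. In both cases two of the classes therefore have the same level. Their representatives are not lonely, which is a contradiction.
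\end{proof}

\begin{lemma}\label{lem:price}
The pair $(\sigma,i_0)$ kept by the algorithm satisfies $\Pi+\ell n_S=O(W/k)$.
\end{lemma}
\begin{proof}
We bound the expectation for a uniformly chosen pair. First fix $\sigma$. A given height is within $O(\rho)$ of a level with probability $O(\rho/\ell)$. So $\E W'=O(W/k)$, and the expected number of intervals with a deep level portal is $O(W/\ell)$.

The number of edges of $S\setminus P$ that cross $\tau$ has integral at most $2W$ over all $\tau$. So the expected number of short edges of $S\setminus P$ that cross levels is at most $2W/\ell$. A class contains at most one upper end of a short edge of $P$ that crosses a level. The price of step 4 is therefore $O(\rho)$ for each interval or edge just counted. Its expectation is $O(W/k)$.

Now average over $\sigma$ as well. For any $z>0$, the candidates below $z$ sum to at most $2z$. Hence the average of $\ell\cdot\mathbf 1[\sigma<z]$ is at most $2z/k$. Apply this with $z=a_e$ for every chargeable edge, and with $z=2W$. It follows that $\ell n_S$ and $\ell\cdot\mathbf 1[\sigma<2W]$ have expectation $O(W/k)$.

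Finally, the average of $\ell\sum_{i\equiv i_0}\kappa_i$ over $i_0$ is $\sigma\sum_i\kappa_i$. By Lemmas~\ref{lem:crowd} and~\ref{lem:bad}, step 6 has expected price $O(W/k)$.
\end{proof}

\subsection{Transforming a Solution}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Part (a) is Lemma~\ref{lem:shape}. Let $H$ be a solution. By Lemmas~\ref{lem:W} and~\ref{lem:price}, each of $\Pi$, $W'$, $\ell n_S$ and $\ell n_{\mathrm{bad}}$ is $O(Y)$. We build $H'$ in three stages.

\emph{Chords.} Let $C$ be the set of chords used by $H$. Replace each copy of a chord $v_1v_2$ by the walk that follows the forest from $v_1$ to $v_1^*$, the spine to $v_2^*$, and the forest to $v_2$. All chargeable edges on these walks are exposed. Their cost rises by at most $2W'$ in total, however many walks use them. Each tube on $P$ becomes more expensive by at most its length.

Choose a minimal family of the subpaths $P[v_1^*,v_2^*]$ that covers the same edges as all of them. Each vertex of $P$ is an end of at most two subpaths in this family. So the corresponding forest paths have total $c$-length at most $2W'$. By \eqref{eq:spine}, the covered edges have total length at most $(1+2/\sqrt k)(c(C)+2W')$. Removing the chords saves at least $c(C)$. Hence both $\cost$ and $\pl$ rise by at most $O(W'+\pl(H)/\sqrt k)=O(Y)$.

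\emph{Long edges.} At most $n_H+n_S$ long edges are now in use. Replace each copy of a long edge $vv'$ by the edges $v\hat v$, $\hat v\hat v'$ and $\hat v'v'$, omitting trivial ones. This costs $O(\ell(n_H+n_S))$. A long edge that entered in the first stage is exposed and lies in the parent tree, so its length is at most $5\rho$. It becomes a new frame edge of length at most $9\ell$.

\emph{Connecting the pieces.} In each piece, every non-terminal vertex now has even degree and is connected to a terminal. So the restriction to a piece is a solution, unless the piece has two terminals and they are not connected inside it. Call such a piece \emph{broken}. Its two components are joined by a short edge, which is plain because all tubes are used. We add two copies of this edge.

To count the broken pieces, let $N$ be the number of classes after step 4, and let $N_2$ be the number of good pieces with two terminals. We claim that
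\begin{equation}\label{eq:count}
N_2\le N-1+50W/\ell.
\end{equation}
Take such a piece, and let $y$ be the height of its upper class minus $\ell/10$. Call a vertex \emph{central} if its height is within $\ell/20$ of $y$. The central vertices of the piece are not portals, so all edges of $S$ at them belong to the piece. The piece has a vertex with height within $\sigma$ of $y$. Follow the forest from this vertex towards $P$.

If we leave the central heights before reaching $P$, then the piece contains edges of $S\setminus P$ of $a$-length at least $\ell/25$. This holds for at most $50W/\ell$ pieces. Otherwise we reach $P$ at a central vertex, and we follow $P$ towards height $y$. This shows that the piece contains the edge of $P$ that crosses $y$. Such a piece is determined by its upper class, which cannot be $\{s\}$. This proves \eqref{eq:count}.

The solution is connected. So the $N$ classes are connected by the unbroken two-terminal pieces, the pairs glued in step 6, and the long edges in use. By \eqref{eq:count}, the number of broken pieces is at most
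\[50W/\ell+n_{\mathrm{bad}}+n_S+n_H=n_H+O(Y/\rho).\]
Repairing them costs $O(Y+\sigma n_H)$.

Finally, step 8 turns the short exposed edges into loops, and we drop the plain loops from the solution. This removes all short plain edges that entered in the first stage. The result $H'$ satisfies (b) and (c).
\end{proof}

\end{document}
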